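# On the Complexity of Branch and Cut for the Traveling Salesman Problem with Any Catalogue of $2^{n^{2-\varepsilon}}$ Inequalities

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Fix $\varepsilon>0$ and let $n$ be large. We show that for every family of at most $2^{n^{2-\varepsilon}}$ inequalities valid for the $n$-city traveling salesman polytope, there are $\{0,1\}$-valued distances on which the branch and cut method must use at least $2^{n^{1-\varepsilon}}$ members of the family. Neither of the exponents $2$ and $1$ can be raised. For the family of all valid inequalities with integral coefficients of absolute value at most $2^b$, where $n\le b\le\gamma n^2$ for a constant $\gamma>0$, we prove a bound of $2^{\Omega(n^2/b)}$ using distances with $O(b)$ bits. Both bounds are unconditional. They allow free separation, the optimal length as an upper bound, and any branching or further cutting that preserves the integral solutions of the current system. They do not cover dominance or symmetry arguments.

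*Mathematics Subject Classification.* Primary 90C27; Secondary 90C57, 68Q17, 05C45.

*Key words and phrases.* Traveling salesman problem, branch and cut method, valid inequalities, induced matchings.

## RESULTS

Cook and Hartmann [5], building on Chvátal, Cook, and Hartmann [3], proved that the branch and cut method of Padberg and Rinaldi [14] can take exponential time even when all clique-tree inequalities are available. Dey, Dubey, and Molinaro [7] obtained an exponential bound for general disjunctions over the subtour polytope. These results concern particular inequalities, so they leave open whether a richer class would help.

Complexity theory suggests that it would not (see Karp and Papadimitriou [13]), but that argument is conditional and requires the validity of the inequalities to be efficiently certifiable. The bounds on extended formulations of Fiorini et al. [8] and Rothvoß [15] are unconditional, but they do not allow branching. Here we give unconditional bounds for classes limited only in cardinality (Theorem 1) or only in the size of their coefficients (Theorem 2). In particular, for $\{0,1\}$-valued distances, a catalogue with $2^{n^{2-\varepsilon}}$ members leaves the method almost fully exponential, while one with $2^{\binom n2}$ members can make it trivial.

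Both proofs rest on a construction that turns a computation into the question of whether a 2-factor is connected. Billera and Sarangarajan [2] showed that faces of asymmetric traveling salesman polytopes can encode any $0/1$ polytope. We need something more: rejected inputs must also give 2-factors, and these must depend affinely on the input, so that a linear inequality cannot read the intermediate results of the computation. We use the exclusive-or gadget of Garey, Johnson, and Tarjan [9] and the idea of walking around a forest, as in Cook and McKenzie [4].

A *branching program* on a set $V$ is an acyclic digraph with a start state and two other states, *accept* and *reject*, which are its sinks. Each state that is not a sink is labelled by some $v\in V$ and has two outgoing arcs. On input $X\subseteq V$, the first arc is *active* if $v\in X$, and the second is active otherwise. The program accepts $X$ if the active arcs lead from the start state to *accept*. We write $V(Y)$ for the set of nodes covered by a matching $Y$, and we identify edge sets with their incidence vectors.

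**LEMMA.** *Let $\Gamma$ be a nonempty bipartite graph, let $P$ be a branching program on $V(\Gamma)$ with $s$ states, and let $n\ge 36s+6|V(\Gamma)|$. There is a graph $G$ on $n$ nodes, with one marked edge for each edge of $\Gamma$, and there is a 2-factor $F(Y)$ of $G$ for each matching $Y$ of $\Gamma$, such that:*

(i) *the marked edges of $F(Y)$ are those of $Y$, and $F(Y)$ is an affine function of $Y$;*

(ii) *if $P$ accepts $V(Y)$, then $F(Y)$ is a hamiltonian circuit;*

(iii) *the marked edges of any hamiltonian circuit of $G$ form a matching $Y$ such that $P$ accepts $V(Y)$.*

**PROOF.** A *ring* is a circuit of length $3j$ in which $j$ disjoint edges, called *ports*, are separated by $j$ nodes that will keep degree two. Every 2-factor therefore contains all the ring edges that are not ports. Take one ring for each state of $P$, except that the start state and *reject* share a ring.

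Give each arc of $P$ a port $xx'$ on the ring of its tail and a port $yy'$ on the ring of its head, and add the edges $xy$ and $x'y'$. A 2-factor uses either both ports or both added edges. In the second case we say that the arc is *on*.

Call the two sides of $\Gamma$ rows and columns, and give each node of $\Gamma$ a port on the ring of *accept*. For a column $v$ with port $bb'$, add a new path $v^-v^0v^+$ and the edges $bv^-$ and $v^+b'$. For each edge $uv$ of $\Gamma$, where the row $u$ has port $aa'$, add the marked edge $av^-$ and the unmarked edge $v^+a'$. Call the resulting graph $G_0$.

In a 2-factor of $G_0$, call a row *selected* if its port is unused, and a column *selected* if its port is used. A row or column meets one marked edge of the 2-factor if it is selected, and none otherwise. So the marked edges form a matching $Y$, and $V(Y)$ is the set of selected nodes. Call the 2-factor *consistent* if the arcs that are on are exactly those active on input $V(Y)$.

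Every matching $Y$ gives a consistent 2-factor $F_0(Y)$, as follows. Insert the path of each matched column into the port of its mate, insert the path of every other column into its own port, and turn on the active arcs. Whether an edge belongs to $F_0(Y)$ is an affine function of $Y$.

The active arcs form a forest with two trees, one for each sink. If $P$ accepts, then these arcs form a spanning tree on the rings, because the start state and *reject* share a ring. Turning them on one at a time merges two different circuits at each step, so $F_0(Y)$ is hamiltonian. If $P$ rejects, the active arcs do not connect the ring of *accept* to the shared ring, so every consistent 2-factor with this input is disconnected.

It remains to enforce consistency. For an arc leaving a state labelled $v$, consistency says that exactly one of two edges $e,f$ is used. Here $e$ is the port of $v$, and $f$ is either a port of the arc or one of its added edges, according to the case.

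Subdivide $e$ by nodes $e_1,\dots,e_4$ and $f$ by nodes $f_1,\dots,f_4$, and join each $e_i$ to $f_i$ by a new path of length two. A 2-factor contains these four paths. Along the subdivided $e$ it therefore uses either the first, third, and fifth edges, in which case we say that it uses $e$, or the second and fourth. The same holds for $f$. If it uses both or neither of $e$ and $f$, it contains a circuit of length six. If it uses exactly one, the twelve new nodes lie on a single path that replaces that edge.

Thus the new hamiltonian circuits correspond to the old ones that use exactly one of $e$ and $f$. Each old 2-factor with this property extends, affinely, to a new one with the same number of circuits. Repeat this for every arc, letting the first edge of a subdivided edge stand for it afterwards. The result satisfies (i)–(iii) and has at most $36s+6|V(\Gamma)|$ nodes. Subdividing a ring edge that is not a port brings the number to $n$. □

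We now describe the method. The 2-factors of $K_n$ are the integral solutions of

$$x(\delta(v))=2\quad\text{for all } v\in V(K_n),\tag{1}$$

$$0\le x_e\le 1\quad\text{for all } e\in E(K_n).\tag{2}$$

Let $\mathcal C$ be a family of *valid* inequalities, that is, inequalities satisfied by all hamiltonian circuits. Let $d$ be an integral vector of distances and $l$ the optimal length. A *branch and cut proof from $\mathcal C$* is a finite tree whose root has the system consisting of (1), (2), and $d^{\mathrm T}x\le l-1$, and whose leaves have infeasible systems. At any node we may

- add a member of $\mathcal C$;
- add any inequality satisfied by all integral solutions of the current system; or
- branch into any subproblems that together retain all of those solutions.

These rules include integer rounding, split cuts, lift-and-project cuts, reduced-cost fixing, and branching on general disjunctions. The subtour elimination constraints are to be counted as members of $\mathcal C$.

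A 2-factor of length less than $l$ that satisfied every member of $\mathcal C$ used in the proof would survive to a leaf. Hence:

(3) *If a random 2-factor always has length less than $l$, and violates each member of $\mathcal C$ with probability at most $\pi$, then every branch and cut proof from $\mathcal C$ uses at least $1/\pi$ members of $\mathcal C$.*

This is the counting of necessary constraints from [3] and [5]; see also Dadush and Tiwari [6]. Suppose that optimizing over the whole polytope defined by $\mathcal C$ is counted as a single operation. By Carathéodory's theorem each such operation needs at most $n^2$ members, so the bounds below, divided by $n^2$, also bound the number of operations.

The first theorem applies to any class whose members can be specified by $n^{2-\varepsilon}$ bits, however hard they are to recognize or separate. Clique trees, for example, need only $O(n\log n)$ bits, although for them the bound of [5] is sharper. The exponent $2$ cannot be raised, since $2^{\binom n2}$ inequalities suffice to list $d^{\mathrm T}x\ge l$ for every $\{0,1\}$-valued $d$. The exponent $1$ cannot be raised, since the subtour elimination constraints, of which there are fewer than $2^n$, always suffice.

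The proof uses the graphs of Ruzsa and Szemerédi [16]. Deleting random edges from their induced matchings is an idea from Goel, Kapralov, and Khanna [10]. The threshold $n^{2-\varepsilon}$ also occurs in the conditional sparsification bounds of Jansen and Pieterse [12].

**THEOREM 1.** *Let $\varepsilon>0$ and let $n$ be sufficiently large. For every family $\mathcal C$ of at most $2^{n^{2-\varepsilon}}$ valid inequalities for $K_n$, there are $\{0,1\}$-valued distances for which every branch and cut proof from $\mathcal C$ uses at least $2^{n^{1-\varepsilon}}$ members of $\mathcal C$.*

**PROOF.** We may assume that $\varepsilon<1$. By Behrend's theorem [1], the set $\{1,\dots,N\}$ has a subset of size $N^{1-o(1)}$ with no three-term arithmetic progression. So we can fix an odd number $p$ and such a set $A_0\subseteq\{1,\dots,(p-1)/2\}$ with $|A_0|\ge p^{1-\varepsilon/2}$. The congruence $a+a''\equiv 2a' \pmod p$ then has only the solutions $a=a'=a''$ in $A_0$. For a large integer $D$, put

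$$A=A_0^D\subseteq\mathbb Z_p^D,\qquad q=p^D,\qquad m=|A|,\qquad \sigma=\frac1{16D}.$$

Then $m\ge q^{1-\varepsilon/2}$ and $m/q\le 2^{-D}$.

Let $\Gamma$ have a copy of $\mathbb Z_p^D$ as its rows and another as its columns, with row $u$ joined to column $u+a$ for each $a\in A$. This graph is $m$-regular. Its edge set $E$ has $qm$ elements and is partitioned into the $q$ matchings

$$M_w=\{(w+a,\;w+2a):a\in A\},\qquad w\in\mathbb Z_p^D .$$

Each $M_w$ is induced: if row $w+a$ is adjacent to column $w+2a'$, then $2a'-a\in A$, so $a=a'$.

Say that a row $u$ *fits* $j\in\mathbb Z_p$ in coordinate $i$ if $u_i-j\in A_0$, and that a column $v$ does so if $v_i-j\in\{2a:a\in A_0\}$. Let $P$ accept $X\subseteq V(\Gamma)$ when both of the following hold:

- $X$ contains at least $m$ rows;
- for each coordinate $i$ there is a $j$ such that at most $4\sigma m$ members of $X$ fail to fit $j$ in coordinate $i$.

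Sinha and Thathachar [17] showed that every threshold function of $N$ bits has a branching program with $O(N\log^3N)$ states. Our test combines $Dp+1$ threshold functions or their negations by "and" and "or," using each once. So $P$ can be built with $O(q\log^4q)$ states. We take $D$ as large as the lemma permits. Then $q=n^{1-o(1)}$ and $\sigma=n^{-o(1)}$.

Call a matching $Y$ *accepted* if $P$ accepts $V(Y)$. We need two facts.

(4) *A matching with $m$ edges, all but at most $2\sigma m$ of which lie in one $M_w$, is accepted.*

(5) *An accepted matching has at least $3m/4$ edges in some $M_w$.*

For (4), take $j=w_i$ in coordinate $i$. For (5), let $w_i$ be the value of $j$ found for coordinate $i$. At most $4\sigma mD=m/4$ nodes of the matching lie outside $V(M_w)$. So at least $3m/4$ of its edges have both ends in $V(M_w)$, and these belong to $M_w$ because it is induced.

Now consider a member of $\mathcal C$. By (i), its restriction to the 2-factors $F(Y)$ has the form $g(Y)\ge g_0$, where $g(Y)=\sum_{e\in Y}g(e)$ for some function $g:E\to\mathbb R$. By (ii), this inequality holds for every accepted matching. We will show that it also holds for every matching whose statistics are close to the average.

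Put $\eta=\sigma^2/64$, and list the edges in nondecreasing order of $g$. Let $L$ consist of the first $\lceil\sigma qm\rceil$ edges and $U$ of the last $\lceil\eta qm\rceil$. Let $\theta=\max_L g$ and $\Delta=\min_U g-\theta\ge0$. Choose $h:E\to[0,1]$ with $h=0$ on $L$, with $h=1$ on $U$, and with $g=\theta+\Delta h$ elsewhere. Then

$$g\ge\theta+\Delta h\ \text{ outside } L,\qquad g\le\theta+\Delta h\ \text{ outside } U.\tag{6}$$

The mean $\bar h$ of $h$ over $E$ is at least $\eta$. Call a list $Y$ of $m$ edges *typical* for this member of $\mathcal C$ if

$$\sigma m/2\le|Y\cap L|\le2\sigma m\qquad\text{and}\qquad h(Y)\ge(1-\sigma/8)\,m\bar h,$$

where repeated edges are counted with multiplicity. We claim:

(7) *Every typical matching $Y$ satisfies $g(Y)\ge g_0$.*

Let $Z=Y\cap L$, and let $c_w$ be the number of edges of $M_w$ that lie in $U$ or have an end in $V(Z)$. Since $\Gamma$ is $m$-regular, the mean of $c_w$ over all $w$ is at most

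$$\frac{|U|+2m|Z|}{q}\le \eta m+1+\frac{4\sigma m^2}{q}\le 2\eta m$$

for large $D$. By Markov's inequality, $c_w\le\sigma m/4$ for at least a fraction $1-\sigma/8$ of all $w$. The mean of $h(M_w)$ over all $w$ is $m\bar h$. So there is a $w$ with

$$c_w\le\sigma m/4\qquad\text{and}\qquad h(M_w)\le \frac{m\bar h}{1-\sigma/8}.$$

Among the $m-c_w$ edges of $M_w$ not counted by $c_w$, let $W$ consist of the $m-|Z|$ edges with the smallest values of $h$. Then

$$h(W)\le\frac{1-\sigma/2}{1-\sigma/4}\cdot\frac{m\bar h}{1-\sigma/8}\le(1-\sigma/8)\,m\bar h\le h(Y)=h(Y\setminus Z).$$

The sets $W$ and $Y\setminus Z$ have the same size. The first avoids $U$ and the second avoids $L$, so (6) gives $g(W)\le g(Y\setminus Z)$. The matching $Z\cup W$ is accepted by (4). Therefore $g(Y)\ge g(Z\cup W)\ge g_0$, which proves (7).

We can now choose the distances. Form $H\subseteq E$ by keeping each edge independently with probability $1/2$. We use Chernoff's bound: a sum of independent $[0,1]$-valued variables with mean $\mu$ differs from $\mu$ by more than $\tau\mu$ with probability at most $2e^{-\tau^2\mu/3}$, for $0<\tau\le1$.

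Let $f$ be the constant function $1$, or one of the two functions $\mathbf 1_L$ and $h$ attached to a member of $\mathcal C$. Then $f(E)\ge\eta qm$. So $f(H)$ lies within a factor $1\pm\sigma/50$ of $f(E)/2$, except with probability $\exp(-\Omega(\sigma^4qm))$. Since $\sigma^4qm\ge n^{2-\varepsilon/2-o(1)}$, a union bound over $\mathcal C$ applies. Thus, with probability $1-o(1)$:

- $|H|\ge qm/3$;
- for each of these functions $f$, the mean of $f$ over $H$ is within a factor $1\pm\sigma/16$ of its mean over $E$;
- $|H\cap M_w|<3m/4$ for all $w$.

Fix such an $H$. Give distance $0$ to the unmarked edges of $G$ and to the marked edges belonging to $H$, and give distance $1$ to all other edges of $K_n$. By (iii) and (5), no hamiltonian circuit has length $0$, so $l\ge1$. On the other hand, $F(Y)$ has length $0$ for every matching $Y\subseteq H$.

Draw $m$ edges independently and uniformly from $H$. For a fixed member of $\mathcal C$, the expected number of them in $L$ is between $0.9\sigma m$ and $1.1\sigma m$. The expected sum of $h$ is at least $(1-\sigma/16)m\bar h$. Since $\bar h\ge\eta$, Chernoff's bound shows that the list fails to be typical with probability at most $\exp(-\Omega(\sigma^4m))$.

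Each new edge has an end in common with an earlier one with probability at most $2m^2/|H|\le6m/q$. So the list is a matching with probability at least

$$(1-6m/q)^m\ge\exp(-12m^2/q)=\exp(-o(\sigma^4m)).$$

Let $Y$ be the list conditioned on being a matching. By (7), the 2-factor $F(Y)$ violates any given member of $\mathcal C$ with probability at most $\exp(-\Omega(\sigma^4m))$. Since $\sigma^4m\ge n^{1-\varepsilon/2-o(1)}$, the theorem follows from (3). □

The distribution of the distances in this proof does not depend on $\mathcal C$. Adding $1$ to every distance makes them $\{1,2\}$-valued, and hence metric.

Some classes are too numerous for Theorem 1, such as the class of all valid inequalities with coefficients $0$ and $1$. The next theorem covers these as well, necessarily at the price of larger distances. For $b=n$ it gives a bound of $2^{\Omega(n)}$ against a class containing every valid inequality with polynomially bounded integral coefficients. The bound remains superpolynomial for $b=o(n^2/\log n)$, whereas by Cramer's rule $b=O(n^2\log n)$ already gives a complete description of the polytope. We do not know whether the bound is tight for intermediate values of $b$. Hojny [11] showed that certain sets of $0/1$ vectors force large coefficients in any strong integer formulation. The proof below uses a lexicographic order to force them in every inequality that cuts off many short 2-factors.

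**THEOREM 2.** *There is a constant $\gamma>0$ with the following property. Let $n$ and $b$ be integers with $0<n\le b\le\gamma n^2$, and let $\mathcal C$ consist of all valid inequalities for $K_n$ whose coefficients are integers of absolute value at most $2^b$. There are positive integral distances, with $O(b)$ bits each, for which every branch and cut proof from $\mathcal C$ uses at least $2^{\gamma n^2/b}$ members of $\mathcal C$.*

**PROOF.** Let $\Gamma$ consist of $3k$ disjoint copies of $K_{r,r}$, grouped into $k$ triples, and put $N=r^2$. Number the edges of each copy $0,\dots,N-1$, in lexicographic order of row and column. A *selection* is a matching with exactly one edge in each copy. We write it as $(y_i,y_i',z_i)_{i=1}^k$.

Call triple $i$ *level* if $y_i=y_i'=z_i$, and *rising* if $\max(y_i,y_i')>z_i$. Let $P$ accept a matching when it is a selection, some triple is not level, and the triple of largest index that is not level is rising.

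A program can check with $O(r)$ states that exactly one row of a copy is covered. It can also compare two selected edges with $O(r)$ states, by scanning first the rows and then the columns from the top. So $P$ needs $O(kr)$ states, and the lemma applies whenever $n\ge Ckr$, for an absolute constant $C\ge1$. Choose

$$r=\lceil 20Cb/n\rceil,\qquad k=\lfloor n/(Cr)\rfloor .$$

If $\gamma$ is small enough, then $k\ge1$, and hence $k\ge n/(2Cr)$. It follows that

$$k=\Omega(n^2/b),\qquad kN=O(b),\qquad k(N-1)/4\ge2b.\tag{8}$$

Give the marked edges distances such that a selection has total length

$$\sum_{i=1}^k2^{\,i(N+1)}\left(2^{y_i}+2^{y_i'}-2^{z_i+1}\right).$$

The expression in parentheses is $0$ for a level triple, at least $1$ for a rising triple, and always greater than $-2^N$. So every accepted selection has positive length.

Give the other edges of $G$ distance $0$. Give each edge outside $G$ a distance exceeding $n$ times the largest absolute value used so far. By (iii), $l\ge1$. For $z\in\{0,\dots,N-1\}^k$, let $\langle z\rangle$ be the selection with $y_i=y_i'=z_i$ for all $i$. Then $F(\langle z\rangle)$ has length $0$. Adding one constant to all distances changes the length of every 2-factor equally, so we can make the distances positive. By (8) they have $O(b)$ bits.

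Let $a^{\mathrm T}x\ge a_0$ be a member of $\mathcal C$. By (i), on selections we can write

$$a^{\mathrm T}F(Y)=\Phi(Y)=\sum_{i=1}^k\bigl(\alpha_i(y_i)+\alpha_i'(y_i')+\beta_i(z_i)\bigr).$$

The values of $\Phi$ are integers of absolute value at most $n2^b$. We claim:

(9) *If $J_1,\dots,J_k$ are nonempty and $\Phi(\langle z\rangle)<a_0$ for all $z\in J_1\times\dots\times J_k$, then $\rho=\sum_i(|J_i|-1)$ is at most $2b$.*

By moving constants into $\beta_i$, we may assume that $\alpha_i$ and $\alpha_i'$ vanish at $\min J_i$. Put

$$S_i=\alpha_i+\alpha_i',\qquad T_i=\sum_{t<i}S_t(\max J_t).$$

Let $j<j^+$ be consecutive elements of $J_i$. Consider the selection $Y$ whose triple $t$ is

$$\begin{cases}(\min J_t,\ \min J_t,\ \min J_t)&\text{if } t>i,\\ (j^+,\ \min J_i,\ j)&\text{if } t=i,\\ (\min J_t,\ \min J_t,\ \max J_t)&\text{if } t<i.\end{cases}$$

It is accepted, so $\Phi(Y)\ge a_0$ by (ii). Its vector $z$ of third entries lies in $J_1\times\dots\times J_k$. Therefore

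$$1\le\Phi(Y)-\Phi(\langle z\rangle)=\alpha_i(j^+)-S_i(j)-T_i .$$

Exchanging the first two entries of triple $i$ gives the same inequality for $\alpha_i'$. Adding the two, we obtain

$$S_i(j^+)\ge2\bigl(T_i+S_i(j)\bigr)+2.\tag{10}$$

Follow the quantity $T_i+S_i(j)$ as $j$ runs upward through $J_1$, then through $J_2$, and so on. It starts at $0$ and is unchanged in passing from $\max J_i$ to $\min J_{i+1}$. By (10) and induction, every $T_i$ is nonnegative, and each of the other $\rho$ steps takes a value $u$ to at least $2u+2$. So $T_{k+1}\ge2^{\rho+1}-2$.

But $T_{k+1}$ is the difference between two values of $\Phi$, namely those at the selections with triples $(\max J_t,\max J_t,\min J_t)$ and $(\min J_t,\min J_t,\min J_t)$. Hence $T_{k+1}\le 2n2^b$. This gives $\rho\le b+\log_2(n+1)\le2b$, which proves (9).

For each $i$, list $0,\dots,N-1$ in nondecreasing order of $\alpha_i+\alpha_i'+\beta_i$, and let $\rho_i(j)$ be the number of elements before $j$. Suppose that $F(\langle z\rangle)$ violates the inequality, and let $J_i$ consist of $z_i$ and the elements before it. Then the hypothesis of (9) holds, so by (8),

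$$\sum_{i=1}^k\rho_i(z_i)\le2b\le k(N-1)/4 .$$

If $z$ is chosen uniformly at random, the numbers $\rho_i(z_i)$ are independent and uniform on $\{0,\dots,N-1\}$. By Hoeffding's inequality, the last display holds with probability at most $e^{-k/8}$. By (3), every branch and cut proof from $\mathcal C$ therefore uses at least $e^{k/8}$ members of $\mathcal C$. By (8), this is at least $2^{\gamma n^2/b}$ when $\gamma$ is small enough. □
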